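# Sharp Lower Bounds on Information Gain from Bayesian Approximation Error Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much expected information gain (EIG) can be certified from the statistics that the Bayesian approximation error (BAE) approach collects about a nonlinear forward map. The EIG $\Psi^O$ of the linear Gaussian model with the same statistics is a known lower bound. We improve this bound and show that the improvement is asymptotically optimal. For $k$ sensors with nondegenerate statistics, the least EIG of a compatible forward map is $\Psi^O+\frac12\log k+O(\log\log k)$. For arbitrary statistics, it is at most $\Psi^O+\frac12\log(1+\Psi^O)$ plus a universal constant. Consequently, maximizing $\Psi^O$ solves a maximin sensor placement problem up to a logarithmic term. For Lipschitz maps we obtain a much larger correction, proportional to the total variance of the linearization error.

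## 1. Introduction

We consider sensor placement for nonlinear Bayesian inverse problems with a Gaussian prior and additive Gaussian noise. The expected information gain (EIG) is expensive to evaluate in such problems. Maio, Alexanderian, Koval, and Nicholson [17] replace it by the *pure-BAE EIG* $\Psi^O$. This criterion sees the parameter-to-observable (PTO) map only through its mean, its covariance, and its cross-covariance with the parameter. We call these quantities the *BAE statistics*. It is proved in [17] that $\Psi^O$ never exceeds the exact EIG.

The pure-BAE model treats the linearization error as independent noise. In the inverse problem, however, this error is a function of the parameter and therefore carries information about it. This suggests the following question: *what is the best lower bound on the EIG that can be computed from the BAE statistics?*

That bound is the infimum $\underline\Psi$ of the EIG over all PTO maps with the given statistics. If $\underline\Psi$ were much larger than $\Psi^O$, the same forward solves would support a much better design criterion. We show that $\underline\Psi-\Psi^O$ is unbounded but only logarithmic, and we determine its leading constant.

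**Related work.** The BAE approach is described in [11]. Global linear models based on it were introduced in [18] and applied to sensor placement in [13, 17]. The inequality of [17] is a variational bound of Barber–Agakov type [2]. In communication theory it corresponds to the Bussgang decomposition [22] and to the worst-case uncorrelated noise theorem [9]. The worst case in [9] is a *random* forward map, which is not admissible here.

Other bounds use information beyond the BAE statistics, such as the error of the posterior mean [22], or conditional covariances and Fisher information [3]. Maximin design over a neighborhood of a nominal model is studied in [1]. We know of no earlier improvement of $\Psi^O$ from the BAE statistics alone, and no earlier study of $\underline\Psi$.

Corrections of size $\frac12\log k$ are familiar in lossy compression [23] and channel simulation [19, 6]. Those converses bound the entropy of a discrete message. They do not cover the present problem, where the map is arbitrary and is observed through noise. We borrow two devices from that literature: Poisson and rejection-sampling codes [16, 10, 5], and an auxiliary variable that flattens a likelihood ratio [6, 15]. Combinations of linear maps and quantizers appear in work on Witsenhausen's problem [7]. Our lower bound uses the Gaussian case of Talagrand's convolution conjecture, due to Eldan and Lee [4] and, in sharp form, to Lehec [14].

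**Contributions.** Section 2.2 defines two effective dimensions $\nu_2\le\nu_1\le\min\{k,2\Psi^O\}$ and a precision ratio $\beta\ge1$, all computable from the BAE statistics. Our main result is

$$
\tfrac12\log\nu_2-\log\log(e+\Psi^O)-2\log\beta-c\;\le\;\underline\Psi-\Psi^O\;\le\;\tfrac12\log(1+\nu_1)+c, \tag{1.1}
$$

with a universal constant $c$. We call a family of statistics *nondegenerate* if $\beta$ and $k/\nu_2$ stay bounded. For such families, both sides of (1.1) are $\frac12\log k+O(\log\log k)$.

- In Section 3, we prove that $\Psi^O$ is nearly exact only if a specific nonlinear part of the PTO map can be recovered from the data. This yields the left inequality in (1.1), and a two-sided estimate of the gap for Lipschitz maps.
- In Section 4, we construct smooth maps that match the statistics exactly and establish the right inequality. The construction works for every noise level and parameter dimension.
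- In Section 5, we deduce that pure-BAE designs are nearly maximin under arbitrary budget constraints.

## 2. Background

This section fixes the setting and lists the results we quote.

### 2.1. Notation

We write $\mathcal I$ for mutual information, $H$ for Shannon entropy, $h$ for differential entropy, and $\gamma$ for the standard Gaussian measure on $\mathbb R^n$. Logarithms are natural. The letter $c$ denotes positive universal constants that may change from line to line. We set $\|v\|_\Gamma^2=v^\top\Gamma v$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $T^+$ is the pseudoinverse.

### 2.2. The pure-BAE EIG

Fix a design with $k$ sensors. After centering, and whitening the prior and the noise, the observation model is

$$
y=f(x)+z,\qquad x\sim\mathcal N(0,I_n),\quad z\sim\mathcal N(0,I_k),
$$

where $x$ and $z$ are independent and $f\in L^2(\gamma;\mathbb R^k)$ has mean zero. Write

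$$
f(x)=Ax+r(x),\qquad A=\mathbb E[fx^\top],\qquad R=\mathbb E[rr^\top].
$$

In the terminology of [17], $A$ is the whitened pure-BAE linear model and $I+R$ is the whitened total error covariance. Let $\mathcal F(A,R)$ be the set of maps with these statistics, and define

$$
\Psi(f)=\mathcal I(x;y)=h(y)-h(z),\qquad \underline\Psi=\inf_{f\in\mathcal F(A,R)}\Psi(f).
$$

We use the matrices

$$
B=(I+R)^{-1}A,\quad N=B^\top RB,\quad M=N(I+N)^{-1},\quad D=(I+N+B^\top B)^{-1}.
$$

Note that $D^{-1}=I+A^\top(I+R)^{-1}A$. Thus the pure-BAE posterior is $q_y=\mathcal N(DB^\top y,D)$, and $\Psi^O=\frac12\log\det D^{-1}$. If $\pi_y$ denotes the exact posterior, then [17, Section 4.3] gives

$$
\Delta:=\Psi(f)-\Psi^O=\mathbb E\,\mathcal D_{\rm KL}(\pi_y\,\|\,q_y)\ge0. \tag{2.1}
$$

The quantities in (1.1) are

$$
\nu_1=\operatorname{tr}M,\qquad \nu_2=\operatorname{tr}M^2,\qquad \beta=\|D^{-1}\|.
$$

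Since $0\preceq M\preceq I$ has rank at most $k$, we have $\nu_2\le\nu_1\le k$. Also, $\nu_1\le\log\det(I+N)\le2\Psi^O$.

Both halves of (1.1) rest on the splitting

$$
f(x)=Bx+g(x),\qquad g(x)=RBx+r(x). \tag{2.2}
$$

The linear term here uses $B$, which differs from the best linear approximation $A$.

### 2.3. Information inequalities

We use three published results.

**(F1)** *The I-MMSE formula* [8]. Let $\xi$ be square integrable and independent of $z$, and put $\xi_\theta=\sqrt\theta\,\xi+z$. Then $\mathcal I(\xi;\xi_\theta)=\frac12\int_0^\theta\mathbb E|\xi-\mathbb E[\xi\mid\xi_s]|^2\,ds$.

**(F2)** *Talagrand's inequality* [20]. Any law $\pi$ and any $q=\mathcal N(m,D)$ admit a coupling $(x,x')$ with $\mathbb E\|x-x'\|_{D^{-1}}^2\le2\mathcal D_{\rm KL}(\pi\|q)$.

**(F3)** *Lehec's inequality* [14]. Let $\varphi>0$ be smooth, with $\int\varphi\,d\gamma=1$ and $\nabla^2\log\varphi\succeq-\beta I$ for some $\beta\ge1$. Then, for a universal $C\ge1$,

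$$
\gamma\{\log\varphi>a\}\le C\beta e^{-a}/\sqrt a,\qquad a>0.
$$

We also use the elementary bounds $h(\xi)\le\log(2e\,\mathbb E|\xi|)$ for real $\xi$, and $\mathbb E_P|\log(dP/dQ)|\le\mathcal D_{\rm KL}(P\|Q)+2/e$.

## 3. Improved Lower Bounds

Throughout this section, $f\in\mathcal F(A,R)$ is arbitrary. Section 3.1 shows that a small gap $\Delta$ makes $g(x)$ nearly a function of the data. Section 3.2 shows that this property in turn keeps the posterior away from $q_y$.

### 3.1. Stability of the pure-BAE bound

Let $z'$ be an independent copy of $z$. For $0\le t<1$, set $y_t=y+\sqrt{t/(1-t)}\,z'$, so that $y_t-f$ has covariance $(1-t)^{-1}I$. Let $P_t$ denote conditional expectation given $y_t$, and write $\tilde\xi_t=\xi-P_t\xi$. The function

$$
\epsilon(t)=\mathbb E|\tilde g_t|^2
$$

is nondecreasing, since a larger $t$ amounts to adding independent noise. We abbreviate $\epsilon_0=\epsilon(0)$.

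**Lemma 3.1.** *For $0\le\tau\le\frac12$,*

$$
\int_0^\tau\epsilon(t)\,dt\le44\Delta+6\tau^2\epsilon(\tau). \tag{3.1}
$$

*Moreover, $\epsilon(\frac12)\le16\Psi(f)$.*

*Proof.* Put $D_t=(D^{-1}-tB^\top B)^{-1}$ and $H_t=BD_tB^\top$. Bounding $h(x\mid y_\tau)$ by the cross-entropy with $\mathcal N(P_\tau x,D_\tau)$ gives

$$
2\mathcal I(x;y_\tau)\ge\log\det D_\tau^{-1}+n-\mathbb E\|\tilde x_\tau\|^2_{D_\tau^{-1}}.
$$

By (F1), the left side equals $2\Psi(f)-\int_0^\tau\mathbb E|\tilde f_t|^2dt$. Also, $\log\det D_\tau^{-1}=2\Psi^O-\int_0^\tau\operatorname{tr}H_t\,dt$. Hence

$$
\int_0^\tau\big(\mathbb E|\tilde f_t|^2-\operatorname{tr}H_t\big)dt\le2\Delta+\mathbb E\|\tilde x_\tau\|^2_{D_\tau^{-1}}-n. \tag{3.2}
$$

To express both sides through $\epsilon$, define $s_t=x-B^\top r-(1-t)B^\top(y_t-f)$. Direct computation from (2.2) gives

$$
\mathbb E[s_ts_t^\top]=D_t^{-1},\qquad \mathbb E[s_tg^\top]=0,\qquad D_t^{-1}x=s_t+tB^\top g+(1-t)B^\top y_t.
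$$

Let $\bar s=P_0s_0$. We have $\mathbb E[s_0\mid x,y_t]=s_t$, and $z'$ is independent of $(x,z)$. Therefore $P_ts_t=P_ts_0=P_t\bar s$. With $\sigma_t=s_t-P_ts_t$ and $X=-\mathbb E[\bar sg^\top]$, it follows that

$$
\begin{aligned}
\tilde x_t&=D_t(\sigma_t+tB^\top\tilde g_t), & \tilde f_t&=BD_t\sigma_t+(I+tH_t)\tilde g_t,\\
\mathbb E[\sigma_t\sigma_t^\top]&=D_t^{-1}-\operatorname{Cov}(P_t\bar s), & \mathbb E[\sigma_t\tilde g_t^\top]&=X+\mathbb E[\bar s\tilde g_t^\top].
\end{aligned} \tag{3.3}
$$

At $\tau=0$, (3.2) reads $\mathbb E\|\bar s\|_D^2\le2\Delta$. For $t\le\frac12$, we have $D_t\preceq2D$ and $B^\top B\preceq2D_t^{-1}$. Thus

$$
H_t\preceq2I,\qquad \mathbb E|BD_tP_t\bar s|^2\le\mathbb E|BD_t\bar s|^2\le8\Delta.
$$

Set $G_t=tBD_t$, whose derivative is $G_t'=(I+tH_t)BD_t$. Using (3.3) and $2ab\ge-2a^2-b^2/2$, we obtain

$$
\begin{aligned}
\mathbb E|\tilde f_t|^2-\operatorname{tr}H_t
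&=2\operatorname{tr}(G_t'X)-\mathbb E|BD_tP_t\bar s|^2\\
&\quad+2\mathbb E\langle BD_t\bar s,(I+tH_t)\tilde g_t\rangle+\mathbb E|(I+tH_t)\tilde g_t|^2\\
&\ge2\operatorname{tr}(G_t'X)+\tfrac12\epsilon(t)-24\Delta.
\end{aligned}
$$

In the same way,

$$
\begin{aligned}
\mathbb E\|\tilde x_\tau\|^2_{D_\tau^{-1}}-n
&\le2\operatorname{tr}(G_\tau X)+2\tau\mathbb E\langle BD_\tau\bar s,\tilde g_\tau\rangle+\tau^2\mathbb E\|\tilde g_\tau\|_{H_\tau}^2\\
&\le2\operatorname{tr}(G_\tau X)+8\Delta+3\tau^2\epsilon(\tau).
\end{aligned}
$$

When these estimates are inserted into (3.2), the terms containing $X$ cancel. What remains is (3.1).

For the last claim, (F1) gives $2\Psi(f)=\int_0^1\mathbb E|\tilde f_t|^2dt\ge\frac12\mathbb E|\tilde f_{1/2}|^2$. The best linear estimator of $x$ from $y_{1/2}$ has error covariance $(I+A^\top(2I+R)^{-1}A)^{-1}\preceq2D$. Hence

$$
\mathbb E|B\tilde x_{1/2}|^2\le2\operatorname{tr}(BDB^\top)\le2\operatorname{tr}(I-D)\le4\Psi^O.
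$$

The claim follows from $\tilde g=\tilde f-B\tilde x$ and the triangle inequality. ∎

**Theorem 3.2 (Stability).** *If $\epsilon_0>0$ and $K\ge\epsilon(\frac12)$, then*

$$
\epsilon_0\le1056\,\Delta\,\big(2+\log(K/\epsilon_0)\big).
$$

*In particular, one may take $K=16\Psi(f)$ or $K=\mathbb E|g|^2$.*

*Proof.* Let $\Xi(\tau)=\int_0^\tau\epsilon-44\Delta$. By (3.1), $\Xi\le6\tau^2\Xi'$ almost everywhere. So $e^{1/(6\tau)}\Xi(\tau)$ is nondecreasing on $(0,\frac12]$, and

$$
\tau\epsilon_0-44\Delta\le\Xi(\tau)\le\tfrac12Ke^{1/3-1/(6\tau)}.
$$

Choose $\tau=1/(12u)$ with $u=2+\log(K/\epsilon_0)$. The right side becomes $\frac12\epsilon_0e^{-5/3-u}$. This is at most $\frac12\tau\epsilon_0$, because $ue^{-u}\le e^{-1}$ and $e^{8/3}>12$. Thus $\tau\epsilon_0\le88\Delta$. ∎

For Lipschitz maps, $g$ cannot be recovered accurately, so the gap must be large.

**Corollary 3.3 (Lipschitz maps).** *If $f$ is $L$-Lipschitz, then*

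$$
\frac{\operatorname{tr}R}{1056\,(1+L^2)\big(2+\log(1+L^2)\big)}\le\Delta\le\tfrac12\log\det(I+R)\le\tfrac12\operatorname{tr}R.
$$

*Proof.* The upper bounds follow from the Gaussian maximum entropy bound on $h(y)$.

For the lower bound we use a known maximal correlation argument; cf. [12]. Let $\phi$ be bounded and put $\psi(x)=\mathbb E[\phi(y)\mid x]$. The gradient of $v\mapsto\mathbb E\phi(v+z)$ is $\mathbb E[z\phi(v+z)]$, whose squared norm is at most $\operatorname{Var}\phi(v+z)$. The Gaussian Poincaré inequality then gives

$$
\operatorname{Var}\psi(x)\le L^2\big(\operatorname{Var}\phi(y)-\operatorname{Var}\psi(x)\big).
$$

So, on centered functions, the operator $\phi\mapsto\psi$ and its adjoint $P_0$ have squared norm at most $L^2/(1+L^2)$. Hence $\epsilon_0\ge\mathbb E|g|^2/(1+L^2)$. Apply Theorem 3.2 with $K=\mathbb E|g|^2\ge\operatorname{tr}R$. ∎

### 3.2. The logarithmic correction

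The BAE statistics constrain only averages. The next lemma shows that a small gap also controls fluctuations.

**Lemma 3.4.** *We have $\mathbb E|\langle r,BMx\rangle|\le c\sqrt{\beta(1+\Delta)\nu_2}$.*

*Proof.* Let $s=s_0=x-B^\top(r+z)=D^{-1}x-B^\top y$. Then

$$
\langle r,BMx\rangle=(x^\top Mx-\nu_1)-\langle z,BMx\rangle-(\langle s,Mx\rangle-\nu_1).
$$

The first two terms are centered, with variances at most $2\nu_2$ and $\beta\nu_2$.

For the third term, apply (F2) conditionally on $y$. By (2.1), there is $x'$ with conditional law $q_y$ and $\mathbb E\|x-x'\|_{D^{-1}}^2\le2\Delta$. The vector $s'=D^{-1}x'-B^\top y$ has law $\mathcal N(0,D^{-1})$ and is independent of $y$. By Cauchy–Schwarz,

$$
\mathbb E|\langle s,Mx\rangle-\langle s',Mx'\rangle|\le\mathbb E\big[|s-s'||Mx|+|Ms'||x-x'|\big]\le2\sqrt{2\beta\Delta\nu_2}.
$$

Finally, $\langle s',Mx'\rangle=\langle s',MDs'\rangle+\langle s',MDB^\top y\rangle$. The first summand has mean $\nu_1$ and variance at most $2\|D^{-1/2}MD^{1/2}\|_F^2\le2\beta\nu_2$. The second has second moment at most $\beta\nu_2$, since $\operatorname{Cov}(DB^\top y)=I-D$. ∎

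Suppose now that some feature is nearly determined by $x$ and also by $y$. Conditioning on it should produce a nearly flat density with respect to the prior. By (F3), a mixture of the Gaussians $q_y$ cannot be that flat. The following lemma quantifies this conflict.

**Lemma 3.5.** *Let $w=\xi(y)+\zeta$, where $\zeta\sim\mathcal N(0,I_k)$ is independent of $(x,y)$. Suppose that $\mathbb E|\xi(y)-\psi(x)|^2\le1$ for some function $\psi$. Let $v\in\mathbb R^n$ be a function of $w$, and set $T=\langle v,x\rangle^2/|v|^2$, with $T=0$ if $v=0$. Then*

$$
\Delta\ge\tfrac12\mathbb E\log(1+T)-\log\beta-c.
$$

*Proof.* Write $p$ for densities of $w$, and let $\ell(y,w)=p(w\mid y)/p(w)$. Take an independent standard exponential variable $\eta$, and put

$$
u=\ell(y,w)e^{-\eta},\qquad V=(w,u).
$$

Given $y$, the density of $V$ is $p(w)\mathbf 1\{0<u<\ell(y,w)\}$. Hence the law of $y$ given $V$ is its marginal law conditioned on the set $\{\ell(\cdot,w)>u\}$. Denote the marginal probability of this set by $e^{-\Lambda}$, where $\Lambda=\Lambda(V)\ge0$. Then $\mathcal I(V;y)=\mathbb E\Lambda$. Since $x\to y\to V$ is a Markov chain, the law $\mu_V$ of $x$ given $V$ satisfies

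$$
\mu_V\le e^\Lambda\gamma. \tag{3.4}
$$

Comparison with $\mathcal N(\psi(x),I)$ gives $\mathcal I(w;y\mid x)\le\frac12$. Given $(x,w)$, the variable $u$ is in bijection with

$$
\chi=\log\frac{p(w\mid y)}{p(w\mid x)}-\eta,\qquad\text{where}\quad \mathbb E|\chi|\le\tfrac12+\tfrac2e+1.
$$

Thus $\mathcal I(u;y\mid x,w)\le h(\chi)-h(\eta)\le\log(2\mathbb E|\chi|)\le2$. The chain rule yields

$$
\mathcal I(V;x)=\mathcal I(V;y)-\mathcal I(V;y\mid x)\ge\mathbb E\Lambda-3.
$$

These quantities are finite because $\mathcal I(V;x)\le\Psi(f)$.

Let $\varphi_V$ be the density of the mixture $\mathbb E[q_y\mid V]$ with respect to $\gamma$. We have $\mu_V=\mathbb E[\pi_y\mid V]$, so (2.1) and joint convexity of relative entropy give

$$
\Delta\ge\mathbb E\,\mathcal D_{\rm KL}(\mu_V\|\varphi_V\gamma)=\mathcal I(V;x)-\mathbb E\log\varphi_V(x)\ge\mathbb E[\Lambda-\log\varphi_V(x)]-3. \tag{3.5}
$$

A mixture of Gaussians with covariance $D$ has density $\exp(-\frac12\|x\|_{D^{-1}}^2)$ times a smooth log-convex function. Therefore $\nabla^2\log\varphi_V\succeq-\beta I$. Put

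$$
a_0=\Lambda-\tfrac12\log(1+\Lambda)+\log(2C\beta)\ge\tfrac12(1+\Lambda).
$$

By (3.4) and (F3), $\mu_V\{\log\varphi_V>a_0+a\}\le e^{-a}$ for every $a\ge0$. Hence $\mathbb E[\log\varphi_V(x)\mid V]\le a_0+1$, and (3.5) becomes

$$
\Delta\ge\tfrac12\mathbb E\log(1+\Lambda)-\log\beta-c.
$$

Finally, (3.4) gives $\mathbb E[e^{T/4}\mid V]\le\sqrt2e^\Lambda$. Two applications of Jensen's inequality show that $\mathbb E[\log(1+T)\mid V]\le\log(4(1+\Lambda))$. ∎

Theorem 3.2 supplies the feature to which this lemma is applied.

**Theorem 3.6 (Lower bound).** *Every $f\in\mathcal F(A,R)$ satisfies*

$$
\Psi(f)\ge\Psi^O+\tfrac12\log\nu_2-\log\log(e+\Psi^O)-2\log\beta-c.
$$

*Proof.* We may assume $\Delta\le\frac12\log\nu_2$. Since $\nu_2\le2\Psi^O$, this implies $\Delta\le\log(e+\Psi^O)$ and $\Psi(f)\le2\Psi^O$. Either $\epsilon_0\le1$, or Theorem 3.2 gives $\epsilon_0\le1056\Delta(2+\log(32\Psi^O))$. In both cases,

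$$
\omega:=1+\Delta+\epsilon_0\le c\log^2(e+\Psi^O). \tag{3.6}
$$

Apply Lemma 3.5 with $\xi=P_0g/\sqrt\omega$, $\psi=g/\sqrt\omega$, and $v=MB^\top w$. By (2.2),

$$
\sqrt\omega\,\langle v,x\rangle=x^\top NMx+\langle r,BMx\rangle-\langle\tilde g_0,BMx\rangle+\sqrt\omega\,\langle\zeta,BMx\rangle.
$$

Here $x^\top NMx\ge|Mx|^2$, and $|Mx|^2$ has mean $\nu_2$ and variance at most $2\nu_2$. Also, $\mathbb E|BMx|^2\le\beta\nu_2$. Together with Lemma 3.4, these facts give

$$
\sqrt\omega\,\langle v,x\rangle\ge\nu_2-Y,\qquad Y\ge0,\qquad \mathbb EY\le c\sqrt{\beta\omega\nu_2}.
$$

Since $\operatorname{Cov}(B^\top g)=N+N^2$, we also have

$$
\mathbb E|v|^2\le\|N+N^2+B^\top B\|\,\nu_2\le\beta^2\nu_2.
$$

Set $Z=|v|^2/(\beta^2\nu_2)$ and $T_0=\nu_2/(4\beta^2\omega)$. On the event $\{Y\le\nu_2/2\}$ we have $T\ge T_0/Z$. By Markov's inequality, this event fails with probability at most $c/\sqrt{T_0}$. If $T_0\ge1$, then $\log Z\le Z$ gives

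$$
\mathbb E\log(1+T)\ge\big(1-c/\sqrt{T_0}\big)\log T_0-\mathbb EZ\ge\log T_0-c.
$$

The bound $\mathbb E\log(1+T)\ge\log T_0-c$ is trivial if $T_0<1$. Lemma 3.5 now yields

$$
\Delta\ge\tfrac12\log\nu_2-\tfrac12\log\omega-2\log\beta-c,
$$

and (3.6) completes the proof. ∎

## 4. Least Informative Forward Maps

Theorem 3.2 suggests choosing $g$ to be piecewise constant. By a *quantizer* we mean a measurable function of $x$ with countably many values. We need one that is deterministic and meets a matrix constraint. The following lemma is proved in Appendix A.

**Lemma 4.1.** *For $0\prec U\preceq I_n$, there is a quantizer $Q$ with $\mathbb E\operatorname{Cov}(x\mid Q)\preceq U$ and*

$$
H(Q)\le\tfrac12\log\det U^{-1}+\tfrac12\log\big(1+\operatorname{tr}(I-U)\big)+c.
$$

The next lemma lets us match the statistics exactly. Its first part is standard; cf. [21].

**Lemma 4.2.** *(a) If $\xi_j\to\xi$ in distribution with bounded second moments, all independent of $z$, then $h(\xi_j+z)\to h(\xi+z)$.*

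*(b) If $f_0\in\mathcal F(A,R_0)$ and $R_0\preceq R$, there are smooth $f_j\in\mathcal F(A,R)$ with $\Psi(f_j)\to\Psi(f_0)$.*

*Proof.* (a) The densities $p_j$ of $\xi_j+z$ converge pointwise and are at most one. Considering the cases $p_j\ge e^{-|y|}$ and $p_j<e^{-|y|}$ gives $0\le-p_j\log p_j\le|y|p_j+e^{-|y|/2}$. So the tails of the entropy integrals are uniformly small, and bounded convergence applies on balls.

(b) The residual $r_0$ takes values in the range of $R$. Approximate it in $L^2$ by smooth maps into that range, subtract their affine parts, and multiply by suitable factors tending to one. This gives smooth $r_j\to r_0$, orthogonal to affine functions, with covariances $R_j\preceq R$.

Let $\psi_j$ consist of $k$ orthonormal smooth functions supported in a ball of radius $1/j$. We may take them orthogonal to affine functions and to the components of $r_j$, since these are finitely many linear conditions. Then

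$$
f_j=Ax+r_j+(R-R_j)^{1/2}\psi_j
$$

belongs to $\mathcal F(A,R)$ and converges to $f_0$ in probability. Apply (a). ∎

**Theorem 4.3 (Upper bound).** *For every $A$ and every $R\succeq0$, there is a smooth $f\in\mathcal F(A,R)$ with*

$$
\Psi(f)\le\Psi^O+\tfrac12\log(1+\nu_1)+c.
$$

*Proof.* Apply Lemma 4.1 with $U=(I+N)^{-1}=I-M$. The vector $\hat x=\mathbb E[x\mid Q]$ has covariance $T\succeq M$. Let $\Sigma=R+RBB^\top R$. Since $UB^\top\Sigma=B^\top R$,

$$
\begin{bmatrix}T&B^\top R\\RB&\Sigma\end{bmatrix}\succeq\begin{bmatrix}M&B^\top R\\RB&\Sigma\end{bmatrix}=\begin{bmatrix}UB^\top\\I\end{bmatrix}\Sigma\begin{bmatrix}BU&I\end{bmatrix}\succeq0.
$$

By the Schur complement criterion, $W=RBT^+$ satisfies $WT=RB$ and $WTW^\top\preceq\Sigma$. Define

$$
f_0(x)=Bx+W\hat x.
$$

Its cross-covariance with $x$ is $B+RB=A$. Its residual covariance is $WTW^\top-RBB^\top R\preceq R$.

Given $Q$, the data are a translate of $Bx+z$. The maximum entropy bound and concavity of $\log\det$ therefore give

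$$
\Psi(f_0)\le H(Q)+\mathcal I(x;y\mid Q)\le H(Q)+\tfrac12\log\det(I+BUB^\top).
$$

Moreover,

$$
\log\det U^{-1}+\log\det(I+BUB^\top)=\log\det(U^{-1}+B^\top B)=2\Psi^O.
$$

The entropy bound of Lemma 4.1 and Lemma 4.2(b) finish the proof. ∎

Theorems 3.6 and 4.3 together prove (1.1).

**Remark 4.4.** The supremum of $\Psi$ over $\mathcal F(A,R)$ equals the Gaussian upper bound $\Psi^O+\frac12\log\det(I+R)$. To see this, let $\psi$ push Lebesgue measure on $[0,1)$ to $\mathcal N(0,I_k)$, and put $\psi_j(x)=\psi(jx_1\bmod1)$. By periodic averaging, $(x,\psi_j)$ converges in distribution to a standard Gaussian vector, with bounded fourth moments. Removing the affine part of $\psi_j$ and orthonormalizing therefore leaves the limit unchanged. After this correction, $Ax+R^{1/2}\psi_j\in\mathcal F(A,R)$, and Lemma 4.2(a) applies.

## 5. Consequences for Sensor Placement

We now return to a candidate set $V$ of sensors, which may have different types and costs.

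### 5.1. Maximin designs

Fix the BAE statistics of the composite PTO map. For $S\subset V$, let $\underline\Psi(S)$ be the infimum of the EIG of $S$ over all composite maps with these statistics. Any criterion that depends only on the statistics, and is always a lower bound on the EIG, is at most $\underline\Psi(S)$.

**Corollary 5.1.** *Let $\mathcal S$ be any family of feasible designs, and put $\Psi^*=\max_{S\in\mathcal S}\Psi^O(S)$. If $\hat S\in\mathcal S$ satisfies $\Psi^O(\hat S)\ge\alpha\Psi^*$ with $0<\alpha\le1$, then*

$$
\underline\Psi(\hat S)\ge\alpha\Big(\max_{S\in\mathcal S}\underline\Psi(S)-\tfrac12\log(1+\Psi^*)-c\Big).
$$

*Proof.* Let $\Gamma$ be the residual covariance of the composite map, before whitening the noise. Any residual $r_S$ with covariance $\Gamma_{SS}$ extends to the composite residual

$$
\Gamma_{VS}\Gamma_{SS}^+r_S+(\Gamma-\Gamma_{VS}\Gamma_{SS}^+\Gamma_{SV})^{1/2}\psi.
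$$

Here $\psi$ has orthonormal components that are orthogonal to affine functions and to $r_S$. The extension has covariance $\Gamma$ and agrees with $r_S$ on $S$. Thus Theorem 4.3 applies to each design and gives

$$
\underline\Psi(S)\le\Psi^*+\tfrac12\log(1+2\Psi^*)+c.
$$

Combine this with $\underline\Psi(\hat S)\ge\Psi^O(\hat S)$. ∎

### 5.2. An example

Consider $k$ sensors that apply the same nonlinear response to $k$ independent parameter modes. Their statistics are $A=aI_k$ and $R=\rho I_k$; fix $a\ne0$ and $\rho>0$. Then $\beta=1+a^2/(1+\rho)$ is constant, and $\nu_1$ and $\nu_2$ are proportional to $k$. By (1.1),

$$
\underline\Psi=\frac k2\log\Big(1+\frac{a^2}{1+\rho}\Big)+\frac12\log k+O_{a,\rho}(\log\log k).
$$

In particular, the coefficient $\frac12$ is optimal in both Theorem 3.6 and Theorem 4.3. Among maps with these statistics and a fixed Lipschitz constant, Corollary 3.3 shows instead that the gap grows linearly in $k$.

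## 6. Conclusions

For nondegenerate statistics, we have determined to second order how much information the BAE statistics guarantee. The fact that the linearization error is a function of the parameter is worth about $\frac12\log k$ nats in the worst case. For all statistics, the pure-BAE EIG is within a logarithmic term of the best possible bound, which gives it a maximin interpretation.

The results also support the diagnostic proposed in [17], the distance between the lower and upper Gaussian bounds. For Lipschitz maps, Corollary 3.3 shows that this distance matches the true error of $\Psi^O$ up to a factor depending only on the Lipschitz constant.

Several limitations remain. The constants are not optimized, so Theorem 3.6 improves on $\Psi^O$ only when $\nu_2$ is large. We do not know whether its $\log\log$ term is necessary. The two sides of (1.1) need not agree when $\beta$ is large or $\nu_2\ll\nu_1$. Finally, the maps in Theorem 4.3 depend on the design, and we do not claim that they arise from a PDE.

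## Appendix A. Auxiliary Results on Gaussian Quantization

For $0\prec U\preceq I_n$, put $J=\frac12\log\det U^{-1}$ and $\nu=\operatorname{tr}(I-U)\le2J$. Let $\operatorname{ex}(U)$ be the infimum of $H(Q)-J$ over quantizers with $\mathbb E\operatorname{Cov}(x\mid Q)\preceq U$. Lemma 4.1 asserts that $\operatorname{ex}(U)\le\frac12\log(1+\nu)+c$.

The entropy estimate in the next proof is a version of the functional information bound of [10, 5]. The additional step is to find a single realization of the random code that meets the matrix constraint.

**Lemma A.1 (High rate).** *We have $\operatorname{ex}(U)\le\frac12\log(1+\nu)+2(32\log n-J)_++c$.*

*Proof.* Let $J'=\max\{J,32\log n\}+c_0$, where $c_0\ge1$ is a universal constant chosen below. Set $U'=e^{-2(J'-J)/n}U$ and $\nu'=\operatorname{tr}(I-U')$. Then

$$
\tfrac12\log\det U'^{-1}=J',\qquad (1+\tfrac1n)U'\preceq U,\qquad \nu'\le\nu+2(J'-J). \tag{A.1}
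$$

Let $w\sim\pi=\mathcal N(0,I-U')$ and $x\mid w\sim\mathcal N(w,U')$. Let $\ell(x,w)$ be the density of their joint law with respect to $\gamma\otimes\pi$. Computing in an eigenbasis of $U'$ shows that $\log\ell$ has mean $J'$ and variance $\nu'$.

Take a Poisson process of points $(w_i,u_i,t_i)\in\mathbb R^n\times(0,\infty)^2$ with intensity $\pi(dw)\,du\,dt$. Point $i$ *covers* the set $E_i=\{x:\ell(x,w_i)>u_i\}$. Points covering a given $x$ arrive in time $t$ at rate one; let $Q(x)$ index the first of them. For $x\sim\gamma$, the selected point $(w,u,t)$ has the following law. The pair $(x,w)$ is the Gaussian pair above, and $\log(\ell/u)$ and $t$ are standard exponentials, independent of each other and of $(x,w)$.

*Entropy.* The weights $a_i=\gamma(E_i)e^{-t_i}$ satisfy $\mathbb E\sum_ia_i=1$. For each realization, Gibbs' inequality gives

$$
H(Q)\le-\int\log a_{Q(x)}\,d\gamma+\log\sum_ia_i.
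$$

The conditional density of $u$ given $w$ is $\gamma\{\ell(\cdot,w)>u\}$. Averaging over the process therefore yields

$$
\mathbb EH(Q)\le h(u\mid w)+1=h(\log u\mid w)+\mathbb E\log u+1\le J'+\tfrac12\log\big(2\pi e(1+\nu')\big). \tag{A.2}
$$

*Covariance.* Fix $x$ and $x'$. Let $P$ and $P'$ be the corresponding conditional laws of $w$, and let $\kappa=P\wedge P'$ have mass $\lambda$. Points covering at least one of $x,x'$ arrive at rate $2-\lambda$. Conditioning on the first such point shows that the law of $(w_{Q(x)},w_{Q(x')})$ dominates

$$
\tfrac12\big[(P-\kappa)\otimes P'+P\otimes(P'-\kappa)\big].
$$

This measure has mass $1-\lambda$ and is also dominated by $P\otimes P'$. So the two laws are within $\lambda$ in total variation. For independent $x,x'\sim\gamma$, the bound $\lambda\le\int\sqrt{dP\,dP'}$ gives

$$
\mathbb E\lambda\le\mathbb E\exp\big(-\tfrac18\|x-x'\|^2_{U'^{-1}-I}\big)=\det\big(\tfrac12(I+U'^{-1})\big)^{-1/2}\le e^{-J'/2}.
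$$

Define

$$
\Phi(x,w)=U'^{-1/2}(x-w)(x-w)^\top U'^{-1/2}-I,\qquad G=\int\Phi(x,w_{Q(x)})\,d\gamma.
$$

Under the Gaussian joint law, $\mathbb E\Phi=0$ and $\mathbb E\|\Phi\|_F^4\le cn^4$. Coupling with two independent pairs and applying Cauchy–Schwarz, we find

$$
\mathbb E\|G\|_F^2=\mathbb E\big\langle\Phi(x,w_{Q(x)}),\Phi(x',w_{Q(x')})\big\rangle\le cn^2e^{-J'/4}.
$$

Thus $p:=\mathbb P(\|G\|_F>1/n)\le cn^4e^{-J'/4}\le ce^{-J'/8}$. Choose $c_0$ so that $p\le\frac12$.

*Selection.* Since $H(Q)\ge0$, some realization has both $\|G\|_F\le1/n$ and $H(Q)\le\mathbb EH(Q)/(1-p)$. By (A.2), $\mathbb EH(Q)\le2J'+c$, so this realization satisfies $H(Q)\le\mathbb EH(Q)+c$. It also satisfies $\mathbb E\operatorname{Cov}(x\mid Q)\preceq(1+\frac1n)U'\preceq U$. The claim follows from (A.1) and (A.2). ∎

*Proof of Lemma 4.1.* After a rotation, $U=\operatorname{diag}(1-a_i)$ with $\sum_ia_i=\nu$. Put $b=2+\nu$ and split the coordinates into

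$$
I_1=\{1\}\cup\{i:a_i>b^{-3}\},\qquad I_2=\{i\notin I_1:a_i>e^{-b^2}\},
$$

and the remainder $I_3$. Then $|I_1|\le b^4$ and $|I_2|\le be^{b^2}$.

*Coordinates in $I_3$.* Ignore those with $a_i=0$. For the others, use $\mathbf 1\{x_i>t\}$. Let $\phi$ be the standard normal density and $p=\mathbb P(x_i>t)$. Choose $t>0$ so that the explained variance $\phi(t)^2/(p(1-p))$ equals $a_i$, which is possible by continuity. From $a_i\ge\frac2\pi e^{-t^2}$ we get $t\ge b/2\ge1$. The bounds $\phi(t)/(2t)\le p\le\phi(t)/t$ give $t^2p\le a_i$, and show that the entropy is at most

$$
p\log(e/p)\le p\big(t^2/2+ct\big)\le a_i/2+ca_i/b.
$$

The total over $I_3$ is at most $\frac12\sum_{I_3}a_i+c$.

*Coordinates in $I_2$.* If $I_2$ is nonempty, fix an event of probability $b^{-2}$ determined by $x_1$. On that event, quantize $x_{I_2}$ by Lemma A.1 with target $\operatorname{diag}(1-b^2a_i)$. Otherwise, output a fixed symbol. The mean error covariance is at most $\operatorname{diag}(1-a_i)$. Here $b^2a_i\le1/b\le\frac12$, and the excess in Lemma A.1 is at most $cb^2$. So the entropy is at most

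$$
\log2+b^{-2}\Big[\tfrac12(1+b^{-1})\sum_{I_2}b^2a_i+cb^2\Big]\le\tfrac12\sum_{I_2}a_i+c.
$$

*Coordinates in $I_1$.* Let $U_1$ be the corresponding block of $U$, and use any quantizer of $x_{I_1}$ with target $U_1$. The estimation errors of the three groups are uncorrelated. Indeed, the error in $I_2$, and that of each coordinate in $I_3$, has mean zero given all remaining coordinates. Since $a_i\le-\log(1-a_i)$, combining the quantizers gives

$$
\operatorname{ex}(U)\le\operatorname{ex}(U_1)+c. \tag{A.3}
$$

Lemma A.1 and $|I_1|\le b^4$ now yield a preliminary bound, valid for every $U$:

$$
\operatorname{ex}(U)\le c\log(2+\nu). \tag{A.4}
$$

To sharpen it, let $J_1=\frac12\log\det U_1^{-1}$. If $J_1\ge128\log b$, Lemma A.1 gives $\operatorname{ex}(U_1)\le\frac12\log(1+\nu)+c$. Otherwise $\operatorname{tr}(I-U_1)\le256\log b$, and (A.4) applied to $U_1$ gives

$$
\operatorname{ex}(U_1)\le c\log(2+256\log b)\le\tfrac12\log(1+\nu)+c.
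$$

In both cases, (A.3) proves the lemma. ∎
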